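# Sharp Generalization Bounds for the Convex Polytope Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Convex Polytope Machine (CPM) classifies by the sign of a maximum of $K$ linear functions. Kantchelian et al. bounded its risk by the empirical hinge loss plus $O(\sum_k B_k/\sqrt n)$, where $B_k$ bounds the norm of face $k$, and conjectured that there is a bound independent of $K$. We prove such a bound. For data in the unit ball and weights of Frobenius norm at most $\Lambda$, where $\Lambda\ge1$, the capacity term is $O(\Lambda\sqrt{\ln(e\Lambda)/n})$ for all $K$ at once, and the logarithm cannot be removed. More generally, for every sequence of norm bounds whose largest term is at least a small constant, every sample size and every level of empirical loss in $[0,1]$, we determine the largest expected gap between risk and empirical hinge loss. The worst case is over distributions and dimensions. The upper and lower bounds match up to a constant factor and a constant rescaling of the norms.

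## 1 Introduction

A convex polytope can separate two classes with a much larger margin than a single hyperplane. Kantchelian et al. [1] built the CPM on this observation and found in experiments that adding faces does not cause overfitting. Their theorem does not account for this. Its capacity term $\sum_kB_k/\sqrt n$ can be as large as $\sqrt K\|\mathbf W\|/\sqrt n$, and it does not improve when the training loss is small. They conjectured that the dependence on $K$ can be removed.

We find the best possible form of their theorem for data in the unit ball, up to constants in the bound and in the norms. One consequence is the capacity term $\Lambda\sqrt{\ln(e\Lambda)/n}$ for all polytopes with $\|\mathbf W\|\le\Lambda$, where $\Lambda\geq1$. It involves neither $K$ nor a logarithm of $n$. A sharper estimate of the worst-case Rademacher complexity could not give this result, because that complexity is not $O(n^{-1/2})$ even for $\Lambda=1$.

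The reason lies in the difference between the two losses. Many faces of small norm can lower the hinge loss by giving tiny positive margins to the training points. If they also give positive margins to fresh points, however, they lower the 0-1 risk by much more. To overfit, small faces must isolate the training points almost exactly, and this is expensive. Only faces whose norm is at least a constant can overfit in the ordinary way. Our bound has one term for each mechanism.

Section 2 reviews earlier bounds. Section 3 defines the two terms and states our theorems. The appendices contain the proofs.

## 2 Related Work

Lei et al. [2] study sup-norm Lipschitz losses of $K$ linear scores. Under a Frobenius constraint they obtain a capacity term of order $\Lambda\ln^{3/2}(nK)/\sqrt n$. Discarding rows of negligible norm removes $K$ from such a bound but leaves logarithms of $n$. Reeve and Kabán [3] give multi-output bounds that improve with small training loss and are optimal up to logarithmic factors.

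Gottlieb et al. [4] give algorithms and sample complexity bounds for polytopes with a margin. Attias and Kontorovich [5] bound the fat-shattering dimension of a $K$-fold maximum by $O(\gamma^{-2}\ln K\sum_kB_k^2)$ and deduce a Rademacher bound with an additional factor $\ln^{3/2}n$. For unit norms they record the bound $O(\ln(n/K)\sqrt{K\ln K/n})$, due to Zhivotovskiy and inspired by Appert and Catoni [6].

Larsen and Schalburg [7] settle the case of a single hyperplane in terms of the fraction of margin errors, matching a lower bound of Grønlund, Kamma and Larsen [8]. Their theorem is the closest precedent for ours.

We borrow several ideas. Gaussian perturbation in PAC-Bayesian margin bounds comes from Langford and Shawe-Taylor [9] and McAllester [10]. Appert and Catoni [6] chain such perturbations. Covering a random set by blocks of logarithmic size is the idea of Eisenstat and Angluin [11] for $K$-fold unions. We realize the blocks with constant margin using norm-trace curves, which are known from coding theory [12].

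Relative to these works, we contribute 1) a bound free of both $K$ and $\ln n$, 2) the exact dependence on the individual face norms and on the empirical loss, and 3) matching lower bounds.

## 3 Generalization of Large-Margin Convex Polytopes

### 3.1 Problem Setup and Model Space

Let $P$ be a distribution on pairs $(\mathbf x,y)$, with $\mathbf x$ in the unit ball of $\mathbb R^d$ and $y\in\{-1,1\}$. Let $P_n$ be the empirical distribution of $n$ independent draws. For $\mathbf W\in\mathbb R^{K\times d}$, put $f_{\mathbf W}(\mathbf x)=\max_k\mathbf W_k\mathbf x$ and let $\|\mathbf W\|$ be the Frobenius norm. Given a *profile* $B_1\ge\dots\ge B_K\ge0$, the model space is
$$\mathcal F_{K,B}=\{f_{\mathbf W}:\|\mathbf W_k\|\le B_k\text{ for all }k\}.$$
The risk, the empirical hinge loss and its clipped version are
$$R(f)=P(yf(\mathbf x)\le0),\qquad L^{\rm h}(f)=P_n[1-yf(\mathbf x)]_+,\qquad L(f)=P_n\min\{1,[1-yf(\mathbf x)]_+\}.$$
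We have $L\le L^{\rm h}$. We prove upper bounds with $L$ and lower bounds with $L^{\rm h}$, which is the stronger choice in each case.

Fix $\tau=10^{-4}$. We assume $B_1\ge\tau$, which can always be arranged by enlarging $B_1$. The letters $A,C,c$ denote positive universal constants, which we do not optimize, and $\asymp$ denotes equality up to such constants.

### 3.2 Capacities for Convex Polytopes

For $\rho,\gamma\in(0,1]$, define
$$H_B(\rho)=\sum_{k:B_k\ge\tau}B_k^2\ln\frac{ek}{\rho},\qquad M_B(\gamma)=\sum_{k:B_k\ge\gamma}\frac{B_k^2}{\gamma^2}\left(1+\frac{\ln k}{\ln(e/\gamma)}\right).$$
The first is the capacity of the large faces at loss level $\rho$. The second measures how many training points can be isolated with margin $\gamma$. Both are non-increasing and left-continuous, and both tend to infinity at zero. We may therefore define
$$\rho_0=\max\{r\in(0,1]:H_B(r)\ge rn\},\qquad \gamma_B(\nu)=\max\{\gamma\in(0,1]:M_B(\gamma)\ge\nu\}.$$
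For $\rho\in[0,1]$, put $\bar\rho=\max\{\rho,\rho_0\}$ and
$$\Gamma_B(n,\rho)=\min\left\{1,\sqrt{\frac{\bar\rho\,H_B(\bar\rho)}{n}}\right\}+\bar\rho\,\gamma_B(\bar\rho n).\tag{1}$$
The first term equals $\rho_0$ when $\rho\le\rho_0$, and $rH_B(r)$ increases with $r$. Hence
$$\Gamma_B(n,\rho)\ge\rho_0\ \text{ for all }\rho,\qquad \Gamma_B(n,\rho)\le2\rho_0\ \text{ for }\rho\le\rho_0.\tag{2}$$

### 3.3 The Optimal Generalization Bound

**Theorem 1.** *There is a constant $A$ such that the following holds for all $P$, $K$, $n$, $\delta\in(0,1)$ and all profiles with $B_1\ge\tau$. With probability at least $1-\delta$, for every $\rho\in[0,1]$ and every $f\in\mathcal F_{K,B}$ with $L(f)\le\rho$,*
$$R(f)\le L(f)+A\left(\Gamma_B(n,\rho)+\sqrt{\frac{\rho\ln(e/\delta)}n}+\frac{\ln(e/\delta)}n\right).$$

To state optimality, define the worst-case expected gap
$$G_B(n,\rho)=\sup_{d,P}\ \mathbb E\sup\left\{[R(f)-L^{\rm h}(f)]_+:f\in\mathcal F_{K,B},\ L^{\rm h}(f)\le\rho\right\},$$
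where an empty supremum is zero.

**Theorem 2.** *There is a constant $A$ such that for all $K$, $n$, $\rho\in[0,1]$ and all profiles with $B_1\ge\tau$,*
$$A^{-1}G_B(n,\rho)\le\Gamma_B(n,\rho)\le A\,G_{10^5B}(n,\rho).$$

**Discussion.** The choice $\rho=1$ places no restriction on $f$ in Theorem 1. Since $\gamma^2M_B(\gamma)\le\sum_kB_k^2\ln(ek)\le\sum_kkB_k^2\le(\sum_kB_k)^2$, we get
$$\Gamma_B(n,1)\le2\sqrt{\frac{\sum_kB_k^2\ln(ek)}n}\le\frac{2\sum_kB_k}{\sqrt n}.$$
So Theorem 1 contains the bound of [1], up to constants. The middle expression can itself be loose, since in (1) only faces of norm at least $\tau$ pay the full factor $\ln(ek)$. As the training loss decreases, the bound improves until it reaches the order of $\rho_0$. The lower bound $c\rho_0$ is attained by classifiers with zero hinge loss.

The proof of Theorem 1 compares $P$ and $P_n$ at two margin thresholds. Averaging the two comparisons leaves a negative multiple of the probability of a small positive margin. This negative term pays for what the small faces gain on the sample. For Theorem 2, we construct point sets in which faces of bounded norm can cover random subsets of any prescribed density efficiently.

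### 3.4 Choice of $K$

The next result proves the conjecture of [1] and identifies the exact cost of removing $K$.

**Theorem 3.** *There is a constant $A$ such that the following hold for all $n$, $\Lambda\ge1$ and $\delta\in(0,1)$.*

*(a) For every $P$, with probability at least $1-\delta$, every $f=f_{\mathbf W}$ with any number of faces and $\|\mathbf W\|\le\Lambda$ satisfies*
$$R(f)\le L(f)+A\Lambda\sqrt{\frac{\ln(e\Lambda)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*(b) For every $P$, with probability at least $1-\delta$, every such $f$ and every $\rho\in(0,1]$ with $L(f)\le\rho$ satisfy*
$$R(f)\le L(f)+A(\sqrt{\rho\varepsilon}+\varepsilon),\qquad\text{where }\ \varepsilon=\frac{\Lambda^2\ln(e\Lambda/\rho)+\ln(1/\delta)}n.$$

*(c) If $\Lambda\ge10$, there is a profile with $\sum_kB_k^2\le\Lambda^2$ such that, for all $\rho\in(0,1]$,*
$$G_B(n,\rho)\ge A^{-1}\min\left\{1,\Lambda\sqrt{\rho\ln(e\Lambda/\rho)/n}\right\}.$$

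By (c), the capacity term in (a) cannot be replaced by $A\Lambda/\sqrt n$.

The experiments in [1] use a double-sided CPM, $f=f_{\mathbf U}-f_{\mathbf U'}$. Theorem 1 and Theorem 3(a,b) also hold for it, with the norm conditions imposed on the matrix that stacks $2\mathbf U$ and $2\mathbf U'$ (Appendix A.3).

## 4 Conclusion

For data in the unit ball, the worst-case expected gap between the risk and the empirical hinge loss of a CPM is given by (1), up to a constant factor and a constant rescaling of the norms. Once the Frobenius norm is controlled, as it is by the CPM regularizer, the number of faces needs no separate control. Our constants are large, and our lower bounds use high-dimensional distributions. Better bounds may hold in a fixed dimension or for a particular training algorithm.

## Appendix A: Upper Bounds

Reordering rows does not change $f_{\mathbf W}$, so we sort them to have norms $b_1\ge b_2\ge\cdots$. Write $H_{\mathbf W}$ and $M_{\mathbf W}$ for the capacities of the sequence $(b_k)$, and put
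$$V_{\mathbf W}(\gamma,\eta)=\sum_{k:b_k\ge\gamma}b_k^2\ln(ek/\eta).$$
Then $H_{\mathbf W}(\rho)=V_{\mathbf W}(\tau,\rho)$ and $V_{\mathbf W}(\gamma,\gamma)=\gamma^2\ln(e/\gamma)M_{\mathbf W}(\gamma)$. For $\eta\le\rho$,
$$V_{\mathbf W}(\tau,\eta)\le H_{\mathbf W}(\rho)\ln(e\rho/\eta).\tag{3}$$

### A.1 Two Lemmas

The first lemma is a standard PAC-Bayesian inequality.

**Lemma 4.** *Fix a prior $\Pi$ on a parameter $\omega$, and put $\mathrm{cost}(Q)=(\mathrm{KL}(Q\|\Pi)+\ln(1/\delta))/n$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $Q$.*

*(i) For a fixed uniformly bounded family $\ell_\omega(\mathbf x,y)$,*
$$\mathbb E_QP_n\ell_\omega\le\mathbb E_QP(e^{\ell_\omega}-1)+\mathrm{cost}(Q).$$

*(ii) For a fixed family with $|\Delta_\omega|\le1$, a fixed $\lambda\in(0,\frac12]$ and a fixed choice of $\nu\in\{P,P_n\}$,*
$$\mathbb E_Q(P-P_n)\Delta_\omega\le\lambda\,\mathbb E_Q\nu\Delta_\omega^2+\mathrm{cost}(Q)/\lambda.$$

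*Proof.* For each $\omega$, the variable $\exp(nP_n\ell_\omega-nP(e^{\ell_\omega}-1))$ has mean at most one, because $u\le e^{u-1}$. Integrate over $\Pi$, apply Markov's inequality, and use $\mathbb E_Q\phi\le\mathrm{KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^\phi$. This proves (i).

For (ii) with $\nu=P$, take $\ell=-\lambda\Delta$ and use $e^u-1\le u+u^2$. For $\nu=P_n$, take $\ell=\ln(1-\lambda\Delta)$ and use $\ln(1-u)\ge-u-u^2$. Both inequalities hold for $|u|\le\frac12$. ∎

**Lemma 5.** *For $\gamma,\eta\in(0,1]$ there is a prior $\Pi$ on functions $g$ with the following property. Every $\mathbf W$, with any number of rows, has a posterior $Q$ such that*
$$Q\big(|g(\mathbf x)-f_{\mathbf W}(\mathbf x)|>2\gamma\big)\le\eta\ \text{ whenever }\|\mathbf x\|\le1,\qquad \mathrm{KL}(Q\|\Pi)\le2+3V_{\mathbf W}(\gamma,\eta)/\gamma^2.$$

We call a draw from $Q$ a *$(\gamma,\eta)$-perturbation*.

*Proof.* Put $\sigma_k^2=\gamma^2/(2\ln(4k^2/\eta))$. The prior picks a pair $(J,\xi)\in\{0,1,\dots\}\times\{0,1\}$ with probability $2^{-J-2}$. It then picks independent vectors $\mathbf v_k\sim N(0,\sigma_k^2I)$ for $k\le J$. The value $g(\mathbf x)$ is the maximum of the numbers $\mathbf v_k\mathbf x$, together with $0$ if $\xi=1$. An empty maximum is $0$.

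The posterior sets $J=\#\{k:b_k\ge\gamma\}$, sets $\xi=1$ exactly when $\mathbf W$ has more than $J$ rows, and draws $\mathbf v_k\sim N(\mathbf W_k,\sigma_k^2I)$ independently.

Replacing the rows after the $J$-th by zero changes $f_{\mathbf W}$ by at most $\gamma$. The noise in row $k$ exceeds $\gamma$ in absolute value with probability at most $2e^{-\gamma^2/(2\sigma_k^2)}=\eta/(2k^2)$. Summing over $k$ gives the first claim. For the second,
$$\mathrm{KL}(Q\|\Pi)\le(J+2)\ln2+\gamma^{-2}\sum_{k\le J}b_k^2\ln(4k^2/\eta).$$
Now use $J\le V_{\mathbf W}(\gamma,\eta)/\gamma^2$ and $\ln(4k^2/\eta)\le2\ln(ek/\eta)$. ∎

When we use two independent perturbations, we take product priors and posteriors, so the divergences add.

### A.2 The Main Estimate

**Proposition 6.** *Fix $\rho,\gamma_0\in(0,1]$, $\delta\in(0,1)$ and $\varepsilon\ge\ln(e/\delta)/n$. With probability at least $1-\delta$, every $f=f_{\mathbf W}$, with any number of faces, such that*

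- *$L(f)\le\rho$ and $H_{\mathbf W}(\rho)\le n\varepsilon$, and*
- *either $\gamma_0\ge\tau$ or $M_{\mathbf W}(\gamma_0)\le\rho n$,*

*satisfies $R(f)\le L(f)+C(\sqrt{\rho\varepsilon}+\varepsilon+\rho\gamma_0)$.*

*Proof.* The claim is trivial if $\varepsilon\ge1$. If $\rho<\varepsilon<1$, it follows from the claim with $(\varepsilon,1)$ in place of $(\rho,\gamma_0)$. So assume $\varepsilon\le\rho$, and put $\alpha=\sqrt{\rho\varepsilon}\in[\varepsilon,\rho]$. Write $m=yf(\mathbf x)$, $R=R(f)$ and $L=L(f)$. Note that $P_n(m\le12\tau)\le2\rho$. In this proof $\mathbb E$ denotes expectation over perturbations.

**Step 1: comparison at a threshold.** Let $(t,\nu)$ be either $(2\tau,P)$ or $(10\tau,P_n)$, and put $\beta=\nu(t-2\tau<m\le t+2\tau)$. We show that, with probability at least $1-\delta/4$, every $f$ as above satisfies
$$P(m\le t-2\tau)\le P_n(m\le t+2\tau)+\beta/2+C\alpha.\tag{4}$$

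Let $N\ge0$ be the least integer with $\rho4^{-N}\le\varepsilon$, so that $2^N\asymp\sqrt{\rho/\varepsilon}$. For $0\le j\le N$, put $\eta_j=\rho4^{-j}$ and $\lambda_j=2^{j-N-2}$. Let $g_j$ be independent $(\tau,\eta_j)$-perturbations, and put $h_j=\mathbf 1[yg_j\le t]$. At each point outside the band $t-2\tau<m\le t+2\tau$, we have $h_j=\mathbf 1[m\le t]$ with probability at least $1-\eta_j$.

Set $\Delta_0=h_0$ and $\Delta_j=h_j-h_{j-1}$ for $j\ge1$. Then
$$\mathbb EP_n\Delta_0^2\le3\rho,\qquad\mathbb E\nu\Delta_j^2\le\beta+5\eta_j\quad(j\ge1).$$
Apply Lemma 4(ii) to $\Delta_j$ with parameter $\lambda_j$ and failure probability $\delta2^{-j-3}$, using $P_n$ for $j=0$ and $\nu$ for $j\ge1$. By Lemma 5 and (3), the cost is at most $C(j+1)\varepsilon$. Since $\sum_j\lambda_j\le\frac12$, summing gives
$$\mathbb E(P-P_n)h_N\le\frac\beta2+C\sum_{j=0}^N\left(\lambda_j\eta_j+\frac{(j+1)\varepsilon}{\lambda_j}\right)\le\frac\beta2+C(\rho2^{-N}+\varepsilon2^N)\le\frac\beta2+C\alpha.$$
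Finally, $P(m\le t-2\tau)\le\mathbb EPh_N+\eta_N$ and $\mathbb EP_nh_N\le P_n(m\le t+2\tau)+\eta_N$. As $\eta_N\le\varepsilon$, this proves (4).

**Step 2: averaging the two thresholds.** Let $\mu=P(0<m\le8\tau)$. The two cases of (4) give
$$R\le P_n(m\le4\tau)+\mu/2+C\alpha,$$
$$R+\mu\le P_n(m\le12\tau)+\tfrac12P_n(8\tau<m\le12\tau)+C\alpha.$$
Their average yields
$$R+\mu/4\le P_n(m\le4\tau)+\tfrac34P_n(4\tau<m\le12\tau)+C\alpha.$$
The clipped hinge loss equals $1$ for $m\le0$, equals $1-m$ on $(0,4\tau]$, and exceeds $\frac34$ on $(4\tau,12\tau]$. Therefore
$$R+\mu/4\le L+\Xi+C\alpha,\qquad\text{where }\ \Xi=P_n\big(m\,\mathbf 1[0<m\le4\tau]\big).\tag{5}$$

**Step 3: small positive margins.** Put $\gamma_j=2^j\gamma_0$. All sums in this step run over the indices $j\ge0$ with $\gamma_j<\tau$. There are none if $\gamma_0\ge\tau$. Since $\gamma_0+\sum_{j\le i}\gamma_j=\gamma_{i+1}$,
$$\Xi\le8\rho\gamma_0+\sum_j4\gamma_jP_n(4\gamma_j<m\le4\tau).\tag{6}$$

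Fix such an index $j$. Take a $(\gamma_j,\gamma_0)$-perturbation $g'$ and an independent $(\tau,\varepsilon/4)$-perturbation $g$. Put
$$u=\mathbf 1[\,yg'>2\gamma_j\text{ and }yg\le6\tau\,].$$
By Lemma 5:

- if $4\gamma_j<m\le4\tau$, then $\mathbb Eu\ge1-\gamma_0-\varepsilon/4\ge\frac12$;
- if $m\le0$, then $\mathbb Eu\le\gamma_0$;
- if $m>8\tau$, then $\mathbb Eu\le\varepsilon$.

In particular, $\mathbb EPu\le\mu+\gamma_0R+\varepsilon$.

Let $\theta_j=\frac12\ln(1/\gamma_j)\ge4$. Apply Lemma 4(i) to $\ell=\theta_ju$ with failure probability $\delta\gamma_j$. These failure probabilities sum to at most $2\tau\delta\le\delta/2$. Since $e^\ell-1\le\gamma_j^{-1/2}u$, we obtain
$$4\gamma_jP_n(4\gamma_j<m\le4\tau)\le2\sqrt{\gamma_j}\,(\mu+\gamma_0R+\varepsilon)+8\gamma_j\,\mathrm{cost}_j/\theta_j.\tag{7}$$
By hypothesis, $V_{\mathbf W}(\gamma_j,\gamma_0)\le V_{\mathbf W}(\gamma_0,\gamma_0)\le\rho n\gamma_0^2\ln(e/\gamma_0)$. Together with (3), this gives
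$$\mathrm{cost}_j\le C\left(4^{-j}\rho\ln(e/\gamma_0)+\varepsilon\ln(4e\rho/\varepsilon)+\varepsilon\theta_j\right).$$
We have $\ln(e/\gamma_0)\le(j+3)\theta_j$ and $\varepsilon\ln(4e\rho/\varepsilon)\le C\alpha$. So the last terms of (7) sum to at most
$$C\rho\gamma_0\sum_j(j+3)2^{-j}+C\alpha\sum_j\gamma_j\le C(\rho\gamma_0+\alpha).$$
Also $\sum_j2\sqrt{\gamma_j}\le2\sqrt\tau/(1-2^{-1/2})<\frac14$. Thus (6) gives
$$\Xi\le(\mu+\gamma_0R)/4+C(\rho\gamma_0+\alpha).$$

Substituting in (5) cancels $\mu$ and leaves
$$R\le L+\gamma_0R/4+C(\rho\gamma_0+\alpha).$$
This first implies $R\le C\rho$. Using that bound on the right-hand side proves the proposition. The total failure probability is at most $\delta$. ∎

### A.3 Proofs of Theorem 1 and Theorem 3(a,b)

*Theorem 1.* If $\rho_0=1$, the claim is trivial by (2). Otherwise $H_B(\bar\rho)/n\le\bar\rho\le1$.

Every matrix satisfying the constraints of $\mathcal F_{K,B}$ has sorted norms $b_k\le B_k$, so $H_{\mathbf W}\le H_B$ and $M_{\mathbf W}\le M_B$. For each $r\in\{1,\frac12,\frac14,\dots\}$, apply Proposition 6 at loss level $r$, with failure probability $\delta r/2$ and
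$$\varepsilon=\frac{H_B(r)+\ln(2e/(\delta r))}n,\qquad\gamma_0=\min\{1,2\gamma_B(rn)\}.$$
The hypothesis on $\gamma_0$ holds by the definition of $\gamma_B$. Put $w=\ln(e/\delta)/n$. Since $H_B(r)\ge\tau^2\ln(e/r)$, we have $\varepsilon\le CH_B(r)/n+w$.

Given $\rho$, choose $r$ with $\bar\rho\le r<2\bar\rho$. As $H_B$ and $\gamma_B$ are non-increasing,
$$R(f)-L(f)\le C\big(\Gamma_B(n,\rho)+\sqrt{\bar\rho w}+w\big).$$
To finish, use $\sqrt{\bar\rho w}\le\sqrt{\rho w}+\rho_0+w$ and (2). ∎

*Theorem 3(b).* If $\|\mathbf W\|\le\Lambda$ and $b_k\ge\gamma$, then $k\le\Lambda^2/\gamma^2$. Hence
$$H_{\mathbf W}(r)\le C\Lambda^2\ln(e\Lambda/r),\qquad\gamma^2M_{\mathbf W}(\gamma)\le\Lambda^2\left(1+\frac{2\ln(\Lambda/\gamma)}{\ln(e/\gamma)}\right)\le3\Lambda^2\ln(e\Lambda).$$
For each dyadic $r$ as above, apply Proposition 6 with failure probability $\delta r/2$ and parameters
$$\varepsilon_r=C\,\frac{\Lambda^2\ln(e\Lambda/r)+\ln(1/\delta)}n,\qquad\gamma_0=\min\left\{1,\sqrt{3\Lambda^2\ln(e\Lambda)/(rn)}\right\}.$$
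Then $r\gamma_0\le C\sqrt{r\varepsilon_r}$. Choosing $\rho\le r<2\rho$ proves (b). ∎

*Theorem 3(a).* Let $S$ be the supremum of $R(f)-L(f)$ over the class, so $S\le1$. Integrating the tail bound (b) at $\rho=1$ gives $\mathbb ES\le C\Lambda\sqrt{\ln(e\Lambda)/n}$. Changing one sample point changes $S$ by at most $1/n$, so McDiarmid's inequality gives (a). ∎

*The double-sided CPM.* Let $f=f_{\mathbf U}-f_{\mathbf U'}$, and let $\mathbf W$ stack $2\mathbf U$ and $2\mathbf U'$. Take independent $(\gamma,\eta/2)$-perturbations of $2\mathbf U$ and $2\mathbf U'$, and halve their difference. At each point, the result is within $2\gamma$ of $f$ with probability at least $1-\eta$. Stacking can only increase the position of a row in the sorted order, so the divergence is at most $4+6V_{\mathbf W}(\gamma,\eta)/\gamma^2$. Proposition 6 uses the form of $f$ only through Lemma 5, so the proofs above apply unchanged.

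## Appendix B: Lower Bounds

All distributions in this appendix have $y=1$.

### B.1 Covering Random Sets with Large-Margin Faces

**Lemma 7.** *There is a constant $C_1$ with the following property. For every integer $s\ge1$ and every $p\in(0,\frac12]$, there are an integer $1\le\kappa\le p^{-C_1(s-1)}$, a finite set $Z$ of unit vectors, and a family of subsets of $Z$, called blocks, such that:*

1. *Each block has a vector $\mathbf u$ with $\|\mathbf u\|\le9$ such that $\mathbf u\cdot\mathbf z=1$ on the block and $\mathbf u\cdot\mathbf z\le0$ on the rest of $Z$. If $s=1$, the latter values are zero.*
2. *$\kappa s\le p|Z|\le64\kappa s$.*
3. *Let $S$ contain each point of $Z$ independently with probability $p$. With probability at least $\frac12$, the set $S$ contains a union of at most $\kappa$ blocks that has at least $\kappa s/2$ points.*

We call this configuration an *$(s,p)$-gadget*.

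*Proof.* For $s=1$, take $\lceil1/p\rceil$ orthonormal vectors, singleton blocks and $\kappa=1$. Now let $s\ge2$.

**Curves.** Let $q\ge64$ be the least power of $8$ with $q^2(q-1)\ge s$, so that $q\le Cs^{1/3}$. Put $h=(q-1)/7$, an odd integer greater than $q/8$. Let $\mathrm{Tr}(Y)=Y+Y^8+\dots+Y^{q/8}$ be the trace from $\mathbb F_q$ to $\mathbb F_8$. Consider the polynomials
$$\Phi(X,Y)=(X+\alpha Y+\beta)^h-\mathrm{Tr}(\zeta Y),\qquad\alpha,\beta,\zeta\in\mathbb F_q,\quad\zeta\ne0.$$
They have total degree $h$ and are monic in $X$. They are distinct, because the coefficient of $X^{h-1}$ determines $\alpha$ and $\beta$, after which $\zeta$ is determined. Each is irreducible: substitute $X'=X+\alpha Y+\beta$ and apply Eisenstein's criterion at the prime $Y$. Each has exactly $q^2/8$ zeros in $\mathbb F_q^2$, because every $h$-th power lies in $\mathbb F_8$ and the trace takes each value $q/8$ times.

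Choose $s$ of these polynomials, $\Phi_1,\dots,\Phi_s$, with zero sets $E_1,\dots,E_s$.

**Points and blocks.** Let $t$ be the least positive integer for which
$$\Delta:=q^{th(h+1)/2}\ge1000\,s\,p^{-s}.$$
Let $\mathcal G$ be the set of $t$-tuples of polynomials in $\mathbb F_q[X,Y]$ of total degree less than $2h$. Then $|\mathcal G|=q^{th(2h+1)}$, so $\Delta^2\le|\mathcal G|\le\Delta^4$. Minimality of $t$ gives $\Delta\le1000\,s\,p^{-s}q^{q^2}$. Since $q^2\ln q\le Cs$, it follows that $|\mathcal G|\le p^{-C_1(s-1)}$ for a universal $C_1$.

Let $g,g'\in\mathcal G$. If $\Phi_i$ divides every component of $g-g'$, the two tuples agree on all of $E_i$. Otherwise, by Bézout's theorem, they agree on at most $2h^2\le q^2/16$ points of $E_i$.

The points of $Z$ are the pairs $(i,g|_{E_i})$, and the block of $g$ is $\{(i,g|_{E_i}):i\le s\}$. The multiples of $\Phi_i$ of degree less than $2h$ form a space of dimension $h(h+1)/2$. Hence each point lies in exactly $\Delta$ blocks, and $|Z|=s|\mathcal G|/\Delta$. The blocks of two distinct tuples share at most one point, since $\Phi_i\Phi_j$ has degree $2h$.

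**Vectors.** Use one real coordinate for each element of $\mathbb F_q^2\times\mathbb F_q^t$, and one further coordinate. Represent the point $(i,v)$ and the block of $g$ by
$$\mathbf z=\left(\tfrac2q\mathbf 1_{\mathrm{graph}(v)},\ \tfrac1{\sqrt2}\right),\qquad\mathbf u=\left(\tfrac8q\mathbf 1_{\mathrm{graph}(g)},\ -\sqrt2\right).$$
Then $\|\mathbf z\|=1$, $\|\mathbf u\|^2=66$, and
$$\mathbf u\cdot\mathbf z=\frac{16}{q^2}\,\#\{w\in E_i:g(w)=v(w)\}-1.$$
This proves property 1. Any two points are separated by some block, so their vectors are distinct.

Put $\kappa=\lfloor p|Z|/(32s)\rfloor$. Since $p|Z|/s\ge p\Delta\ge1000$, we have $1\le\kappa\le|\mathcal G|$, and property 2 holds.

**Covering.** Let $N$ count the blocks contained in $S$, and let $N_{\mathbf z}$ count those that contain $\mathbf z$. Then $\mathbb EN=|\mathcal G|p^s$. Because blocks share at most one point,
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac1{|\mathcal G|p^s}+\frac{s\Delta}{p|\mathcal G|}\le\frac2{1000},$$
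$$\mathbb E\sum_{\mathbf z}N_{\mathbf z}^2\le|Z|\left(\Delta p^s+\Delta^2p^{2s-1}\right)\le\frac{2s^2(\mathbb EN)^2}{p|Z|}.$$
By the inequalities of Chebyshev and Markov, with probability at least $\frac12$ we have both $N\ge\mathbb EN/2$ and
$$\sum_{\mathbf z}(N_{\mathbf z}/N)^2\le\frac{32s^2}{p|Z|}\le\frac s\kappa.$$
On this event, draw $\kappa$ blocks independently and uniformly from those contained in $S$. Any two draws have expected intersection at most $s/\kappa$. The expected size of the union is therefore at least $\kappa s-\binom\kappa2s/\kappa\ge\kappa s/2$. This proves property 3. ∎

**Lemma 8.** *Let $a_1\ge\dots\ge a_K\ge0$ be integers with $a_1\ge1$, let $p\in(0,\frac12]$, and put*
$$\Psi_p(a)=\sum_ka_k\left(1+\frac{\ln k}{\ln(1/p)}\right).$$
*There are gadgets with parameter $p$ in mutually orthogonal subspaces, with union $Z$, and a unit vector $\mathbf z_0$ orthogonal to these subspaces, such that*
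$$c\,\Psi_p(a)\le p|Z|\le C_2\Psi_p(a)$$
*for a universal $C_2\ge1$. Moreover, choose at most $\kappa$ blocks in each gadget, where $\kappa$ is that gadget's parameter. Then some $\mathbf W$ with $\|\mathbf W_k\|\le10\sqrt{a_k}$ has $f_{\mathbf W}=1$ on $\mathbf z_0$ and on the chosen blocks, and $f_{\mathbf W}=0$ on the rest of $Z$.*

*Proof.* Put $I_0=\{1\}$, and put $I_j=\{k:2^{j-1}<k\le2^j\}$ for $2\le2^j\le K$. Let
$$s_j=1+\left\lfloor\frac{\ln|I_j|}{C_1\ln(1/p)}\right\rfloor.$$
The $(s_j,p)$-gadget has $\kappa_j\le|I_j|$. Form $\lfloor|I_j|/\kappa_j\rfloor$ disjoint teams of $\kappa_j$ rows from $I_j$, and give each team $a_{2^j}$ copies of this gadget. By property 2,
$$p|Z|\asymp\sum_j2^ja_{2^j}\left(1+\frac j{\ln(1/p)}\right)\asymp\Psi_p(a).$$
The last step uses $a_k\ge a_{2^j}$ on $I_j$ and $a_k\le a_{2^j}$ for $2^j\le k<2^{j+1}$.

In each gadget, assign the chosen blocks to distinct rows of its team. Let each row be the sum of its assigned block vectors, and add $\mathbf z_0$ to row 1. By orthogonality, $\|\mathbf W_k\|^2\le82a_k$. Since $s_0=1$, row 1 is nonnegative on $Z$. Property 1 now gives the stated values. ∎

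### B.2 The Large Faces

Fix a profile with $B_1\ge\tau$. Write $\mathcal F=\mathcal F_{K,10^5B}$ and $G=G_{10^5B}$.

A *$(D,N)$-array* consists of $D$ groups of $N$ points and one further point $\mathbf z_0$, all in the unit ball, with the following property. For every set $T$ consisting of at most one point from each group, some $f_T\in\mathcal F$ equals $0$ on $T$ and $1$ on all the other points.

**Lemma 9.** *Suppose a $(D,N)$-array exists. Let $0<\rho\le1/N$ and $\ell=\ln(eN)$. Then*
$$G(n,\rho)\ge c\min\{\rho,\sqrt{\rho D\ell/n}\},\qquad G(n,0)\ge c\min\{\rho,D\ell/n\}.$$

*Proof.* We use two published facts.

- If $X\sim\mathrm{Bin}(n,\pi)$ with $\pi,\theta\in(0,\frac12]$ and $\theta^2n\pi\ge3$, then $\Pr(X\le(1-\theta)n\pi)\ge e^{-9\theta^2n\pi}$ [13].
- Multinomial counts $X_i$ are negatively associated. In particular, $\Pr(X_i>x\text{ for all }i\in I)\le\prod_{i\in I}\Pr(X_i>x)$ [14].

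Give each point in the groups mass $\pi\le\rho/(2D)$, and give the remaining mass to $\mathbf z_0$. Then $R(f_T)=\pi|T|\le\rho$ and $L^{\rm h}(f_T)=P_n(T)$.

For the first bound, take $\pi=\rho/(2D)$. Put $\lambda=n\pi$ and $v=\min\{\lambda/2,\sqrt{\lambda\ell}/3\}$. We claim that the sample count of each point is at most $\lambda-v$ with probability at least $e^{-27-\ell}$. If $\lambda\le12$, the count is zero with probability $(1-\pi)^n\ge e^{-2\lambda}$. If $\lambda>12$, apply the first fact with $\theta^2\lambda=\min\{\lambda/4,\max\{3,\ell/9\}\}$.

By the second fact, each group contains such a point with probability at least $1-\exp(-e^{-28})$. Put one into $T$ whenever possible. Then $L^{\rm h}(f_T)\le R(f_T)\le\rho$, and the expected gap is at least $cDv/n$. This is the first bound.

For the second bound, take $\pi=\min\{\rho/(2D),\ell/(2n)\}$. Each point is absent from the sample with probability at least $e^{-\ell}$. So each group contains an absent point with probability at least $1-e^{-1/e}$. Put one into $T$ whenever possible. Then $L^{\rm h}(f_T)=0$ and $\mathbb ER(f_T)\ge cD\pi$. ∎

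We now construct two arrays, using $a_k=\lfloor B_k^2/\tau^2\rfloor$. Note that $10\sqrt{a_k}\le10^5B_k$.

**A $(\sum_ka_k,N)$-array for every $N$.** Give each group its own orthonormal vectors $\mathbf e_0,\dots,\mathbf e_N$ and the points $(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $1\le i\le N$. The vector $\sqrt2\mathbf e_0$ takes the value $1$ on the whole group. The vector $\sqrt2(\mathbf e_0-\mathbf e_i)$ takes the value $0$ on point $i$ and $1$ on the others. Let row $k$ be the sum of the appropriate vectors for $a_k$ groups, and add a new orthogonal unit vector $\mathbf z_0$ to row 1. Then $\|\mathbf W_k\|^2\le5a_k$.

**A $(D,1)$-array with $D\ge c\sum_ka_k\ln(ek)$.** Apply Lemma 8 with $p=\frac12$. In a gadget with point set $Z'$, let $\mathcal U$ be the family of unions of at most $\kappa$ blocks. Property 3 and a union bound give $|\mathcal U|\,2^{-\kappa s/2}\ge\frac12$. Also $|\mathcal U|\ge2$ and $|Z'|\le128\kappa s$. Hence $|\mathcal U|\ge2^{|Z'|/512}$.

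By the Sauer–Shelah lemma, $|\mathcal U|\le(e|Z'|/v)^v$, where $v\ge1$ is the VC dimension of $\mathcal U$. So $\mathcal U$ shatters at least $c|Z'|$ points. The union of these shattered sets over all gadgets, together with $\mathbf z_0$, is the required array.

For $\rho\in(0,1]$ we have
$$H_B(\rho)\le2\tau^2\Big(\sum_ka_k\ln(ek)+\ln(1/\rho)\sum_ka_k\Big).$$
Take $N=\lfloor1/\rho\rfloor$ in the first array. Then one of the two arrays has $D\ell\ge cH_B(\rho)$. Applying Lemma 9 at $\rho$ and at $\rho_0$ gives
$$G(n,\rho)\ge c\min\left\{\rho,\sqrt{\rho H_B(\rho)/n}\right\},\qquad G(n,0)\ge c\rho_0.\tag{8}$$

### B.3 Proofs of Theorem 2 and Theorem 3(c)

*Theorem 2.* Integrating the tail bound of Theorem 1 gives
$$G_B(n,\rho)\le C\big(\Gamma_B(n,\rho)+\sqrt{\rho/n}+1/n\big).$$
The last two terms are at most $C\Gamma_B(n,\rho)$, because $H_B\ge\tau^2$ and $\rho_0\ge\tau^2/n$. This proves the first inequality.

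For the second inequality, note that $G(n,\rho)$ is non-decreasing in $\rho$. So (2) and (8) settle the case $\rho\le\rho_0$. Let $\rho>\rho_0$. Then $H_B(\rho)<\rho n$, and (8) accounts for the first term of (1). It remains to show that $G(n,\rho)\ge c\rho\gamma$, where $\gamma=\gamma_B(\rho n)$.

Put $\psi=\rho n/(24C_2)$. If $\psi<1$, then $\rho\gamma\le C\sqrt{\rho/n}$ and (8) suffices. So assume $\psi\ge1$.

**The distribution.** Put $p=\gamma/16$ and now let $a_k=\lfloor B_k^2/\gamma^2\rfloor$. Since $\ln(1/p)\le3\ln(e/\gamma)$,
$$\Psi_p(a)\ge M_B(\gamma)/6\ge\rho n/6\ge\psi.$$
Repeatedly decrease the last nonzero $a_k$ by one. Each step divides $\Psi_p(a)$ by at most $3$, until we reach $a=(1,0,\dots,0)$, where $\Psi_p(a)=1$. We may therefore stop with $\psi\le\Psi_p(a)\le3\psi$. Lemma 8 then gives a set $Z$ with
$$c\rho n\le p|Z|\le\rho n/8.$$
Give each point of $Z$ mass $\pi=8p/n$, so that $P(Z)\le\rho$. Give the remaining mass to $\mathbf z_0$.

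**Covering the sample.** Regard the sample as the first $n$ terms of an infinite i.i.d. sequence. An initial segment of independent $\mathrm{Poisson}(n/4)$ length contains each point of $Z$ independently, with probability $1-e^{-2p}\ge p$. Its length exceeds $n$ with probability at most $\frac14$. The event in property 3 is increasing in $S$. So in each gadget it holds for the actual sample with probability at least $\frac14$.

Whenever it holds, choose the corresponding blocks. Let $T$ be the union of all the chosen blocks. Every point of $T$ occurs in the sample, and property 2 gives $\mathbb E|T|\ge p|Z|/512$.

**The classifier.** Multiply the matrix of Lemma 8 by $\gamma$, and reset the coefficient of $\mathbf z_0$ in row 1 to one. Row 1 has norm at most $10B_1+1\le10^5B_1$, and every other row $k$ has norm at most $10B_k$. The resulting $f\in\mathcal F$ equals $1$ at $\mathbf z_0$, equals $\gamma$ on $T$, and equals $0$ on $Z\setminus T$. Thus
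$$R(f)=P(Z)-\pi|T|\le\rho,\qquad L^{\rm h}(f)\le P_n(Z)-\gamma|T|/n.$$
Whenever the gap is positive, $L^{\rm h}(f)\le\rho$, so $f$ is admissible in the definition of $G$. Therefore
$$G(n,\rho)\ge\mathbb E\big[R(f)-L^{\rm h}(f)\big]\ge\frac{\gamma-8p}n\,\mathbb E|T|\ge c\rho\gamma.\qquad∎$$

*Theorem 3(c).* Let $K=\lfloor\Lambda^2/100\rfloor$, and take $B_k=10$ and $B_k'=\tau$ for all $k\le K$. Then $B=10^5B'$ and $H_{B'}(\rho)\ge c\Lambda^2\ln(e\Lambda/\rho)$. Since $rH_{B'}(r)$ is increasing, Theorem 2 gives
$$G_B(n,\rho)\ge c\,\Gamma_{B'}(n,\rho)\ge c\min\left\{1,\sqrt{\rho H_{B'}(\rho)/n}\right\}.\qquad∎$$

Finally, we justify the statement about Rademacher complexity in Section 1. Take the second array of Appendix B.2 with all $a_k=1$. It contains $n\asymp K\ln(eK)$ points on which $K$ faces of norm at most $10$ realize every pattern in $\{0,1\}^n$. Dividing the weights by $10\sqrt K$ gives $\|\mathbf W\|\le1$. The empirical Rademacher complexity of the unit Frobenius ball on these points is thus at least $1/(20\sqrt K)\ge c\sqrt{\ln n/n}$. In contrast, Theorem 3(a) bounds the expected gap for the same class by $O(n^{-1/2})$.
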